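\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{The Secrecy Capacity of Repeated Exact Partial Repair in Wireless Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much data a wireless caching network can hide from an eavesdropper who overhears every partial repair. Each of $n$ nodes stores $t$ packets, which may be split into symbols. Any $k$ nodes must be able to recover a payload of $R$ packets that includes the secret. Packets are erased repeatedly, in patterns from an arbitrary known class, and are repaired over error-free broadcast channels. Let $E$ be the largest total loss in the class, and let $b_{(1)}\ge\dots\ge b_{(n)}$ be the largest losses of the individual nodes. For every feasible integer $R$, the strong secrecy capacity is
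\[
\min\Big\{R,\ \sum_{j=1}^{k}\min\Big\{t-b_{(j)},\ \frac{nt-E-R}{n-k}\Big\}\Big\}.
\]
The upper bound allows interactive, nonlinear and functional repair. It is attained by explicit linear codes with exact repair. The same quantity gives the best level of weak security. Gerami, Xiao, Salimi and Skoglund treated one functional repair of an MDS code ($R=kt$), and left exact repair open outside one symmetric case. For $R=kt$ we also prove that a single placement, chosen before the class is known, is optimal for all feasible classes. This last result is an existence theorem over large fields, and it uses exponentially many symbols per packet.
\end{abstract}

\section{Introduction}
Storing popular files on devices near their users lowers the load and the delay of a wireless network. A file is usually coded over $n$ caching nodes, with $t$ packets on each, so that any $k$ nodes can deliver it. A maximum distance separable (MDS) code stores $M=kt$ packets in this way. Over time, nodes lose some of their packets. In \emph{partial repair}~\cite{GXS}, the nodes broadcast functions of what they still hold, and each damaged node combines these broadcasts with its surviving packets. The repair is \emph{exact} if the lost packets themselves are restored. It is \emph{functional} if it only restores the ability of any $k$ nodes to deliver the data.

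The broadcasts can be overheard. Gerami, Xiao, Salimi and Skoglund~\cite{GXSS} asked how large a file can be kept secret in this situation. Their main theorem gives the capacity $M-\Gamma_{\min}$ for one functional repair of a given erasure pattern, where $\Gamma_{\min}$ is the cut-set bound on the number of broadcast packets. They attain this value with exact repair when $n=2k$, $t=k$, and every node loses one packet in a prescribed arrangement. They leave general and heterogeneous networks open. Their theorem also does not cover an eavesdropper who keeps listening during later repairs.

The introductory code of~\cite{GXSS} suggests how later repairs can be handled. Let $n=4$ and $k=t=2$, and let $f_1,\dots,f_4$ be the coordinate functions of a linear $(4,2)$-MDS code. Node $i$ stores $f_i(a)$ and $f_i(z)$, where $a$ is a file of two packets and $z$ is a uniform key of two packets. The local sums $f_i(a+z)$ form a codeword. If any two nodes lose one packet each, the other two broadcast their sums. This reveals all four sums and completes the repair. However often this happens, the eavesdropper learns only $a+z$.

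We call such a fixed set of local functions, through which every repair passes, a \emph{window}. In the example the window has the same width at every node. Uneven losses call for uneven widths, and the window must still work wherever the erasures fall. We construct optimal windows for all parameters and show that no other method keeps more data secret.

\subsection{Our Contributions}
Throughout, the designer may choose the field and split packets into symbols.
\begin{itemize}
\item Theorem~\ref{thm:strong} gives the strong secrecy capacity for every class of erasure patterns known at placement, against an eavesdropper who hears arbitrarily many repairs. It covers every feasible integer payload size $R\le M$, so the code need not be MDS. The optimal codes are explicit, repair exactly, and split a packet into at most $n-k$ symbols of an extension field.
\item For $R=M$ and one pattern, this is the main theorem of~\cite{GXSS} with exact repair in place of functional repair, which settles the problem left open there. In this case any field with more than $nt(n-k)$ elements suffices, whereas~\cite{GXSS} asks for $\binom{M}{\Gamma_{\min}}$ elements. Proposition~\ref{pro:lp} also corrects the closed form for $\Gamma_{\min}$ used in~\cite{GXSS}.
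\item Theorem~\ref{thm:weak} determines the largest $\mu$ such that every $\mu$ payload packets can be kept jointly secret without keys. The weak security of~\cite{GXSS} is the case $\mu=1$.
\item Theorem~\ref{thm:universal} shows that for $R=M$ one placement attains the capacity of every feasible class. The proof is nonconstructive, and the number of symbols per packet is exponential.
\end{itemize}

\subsection{Related Works}
Cut-set bounds for repair originate in~\cite{DGWWR}. They were derived for partial repair in~\cite{GXS} and for broadcast repair of whole nodes in~\cite{HSC}. Mital et al.~\cite{MKGL,MKLG} found the functional storage--bandwidth tradeoff when the damaged nodes lose equal amounts and only undamaged nodes transmit. Secure partial repair with a wiretap on some of the links is studied in~\cite{GXSSP}. The optimal exact partial-repair codes that we know of treat special cases~\cite{GXS,GXSS,MKGL}. When whole nodes fail, MDS codes with optimal exact repair of several failures are known~\cite{WTB,YB}, and secrecy has been studied in~\cite{PER,GECP}, among others.

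We use several existing ideas. Lemma~\ref{lem:one} adapts the argument of Csisz\'ar and Narayan~\cite{CN} for interactive public discussion. Our precoding is the coset coding of Ozarow and Wyner~\cite{OW}. Weak security and its version for groups of packets come from~\cite{BN,DSY}. Linearized Reed--Solomon codes are due to Mart\'inez-Pe\~nas~\cite{MP}, and we combine them with local MDS matrices as in~\cite{MPK}. The triangular arrangement of checks in Lemma~\ref{lem:code} is in the spirit of piggybacking~\cite{RSR}. In Section~\ref{sec:universal} we index symbols by vectors with one coordinate per node, as in~\cite{WTB,YB}.

\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:capacity} derives the strong and weak capacities. Section~\ref{sec:universal} gives the placement that serves all classes, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}
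Fix integers $1\le k<n$ and $t\ge1$. Write $[n]=\{1,\dots,n\}$, $M=kt$, $\rho=n-k$ and $x^+=\max\{x,0\}$. A packet consists of $\ell$ symbols of a finite field $\F$. Entropies are measured in packets.

The network stores a \emph{payload} $Z$ with $H(Z)=R$, a positive integer. The secret file $S$ is a function of $Z$. The rest of the payload may consist of keys or of data that is not confidential. A \emph{placement} gives node $i$ a content $X_i$ of $t$ packets, possibly at random. We require that the contents of any $k$ nodes determine $Z$, both initially and after every repair. Thus $R\le M$, and $R=M$ is the MDS setting of~\cite{GXSS}.

An \emph{erasure pattern} $J=(J_1,\dots,J_n)$ lists the positions $J_i\subseteq[t]$ of the packets lost by each node. Put $e_i=|J_i|$ and $|J|=\sum_i e_i$, and let $P_i$ denote the surviving packets of node $i$. Patterns are public and do not depend on the data.

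A \emph{repair} is a finite sequence of broadcast messages $Y=(Y_1,Y_2,\dots)$ with a prescribed order of senders. Each message is a function of the sender's surviving packets, the earlier messages of this repair, and fresh private randomness. Afterwards, node $i$ stores $t$ packets computed from $(P_i,Y)$. The procedure may depend on the current and earlier patterns. It is exact if every node regains its previous content.

A \emph{class} $\cF$ is any nonempty set of patterns. Its parameters are
\[
b_i=\max_{J\in\cF}|J_i|,\qquad E=\max_{J\in\cF}|J|.
\]
A subscript in parentheses denotes decreasing order, so $b_{(1)}\ge\dots\ge b_{(n)}$. A \emph{scheme} for $(R,\cF)$ consists of a placement and of repairs for every finite sequence of patterns from $\cF$. We write $\mathbf Y$ for all the messages broadcast during such a sequence.

\begin{mydef}[Strong Security]
A scheme is strongly secure if $I(S;\mathbf Y)=0$ for every finite sequence of patterns from $\cF$. The capacity $C_{ss}(R,\cF)$ is the supremum of $H(S)$ over all strongly secure schemes and all $\F$ and $\ell$.
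\end{mydef}

\begin{mydef}[Weak Security]
Let $Z$ consist of $R$ independent uniform packets, and let $1\le\mu\le R$. A scheme is $\mu$-weakly secure if, for every finite sequence of patterns from $\cF$, every set of $\mu$ packets of $Z$ is jointly independent of $\mathbf Y$.
\end{mydef}

For comparison with~\cite{GXSS}, consider one repair with $R=M$ in which node $i$ sends $r_i$ packets. The cut-set conditions of~\cite{GXS} are
\begin{equation}\label{eq:cut}
\sum_{i\notin D}r_i\ \ge\ \sum_{i\in D}e_i\qquad\text{for all } D\subset[n],\ |D|=k.
\end{equation}

\begin{pro}\label{pro:lp}
The minimum of $\sum_i r_i$ over real $r_i\ge0$ satisfying (\ref{eq:cut}) is
\[
\Gamma_{\min}(J)=\sum_{j=1}^k\max\{e_{(j)},\,|J|/\rho\}.
\]
\end{pro}
\begin{IEEEproof}
Put $v_i=r_i+e_i$. Then (\ref{eq:cut}) says that any $\rho$ of the $v_i$ sum to at least $|J|$. Applying this to the $\rho$ smallest shows that $v_{(j)}\ge|J|/\rho$ for $j\le k$. Also $v_{(j)}\ge e_{(j)}$. Hence $\sum_i v_i\ge\Gamma_{\min}(J)+|J|$.

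For equality, let $\lambda=\max\{e_{(k+1)},|J|/\rho\}$. Give the $k$ nodes with the largest losses the values $v_i=\max\{e_i,\lambda\}$. Give the others values $v_i\in[e_i,\lambda]$ with sum $|J|$. This is possible because their losses sum to at most $|J|$, and $|J|\le\rho\lambda$.
\end{IEEEproof}

The expression in~\cite[Cor.~1]{GXSS} comes from adding the inequalities (\ref{eq:cut}), and it can be smaller than this minimum. For $n=4$, $k=2$, $t=3$ and losses $(3,1,0,0)$ it gives $4$. However, (\ref{eq:cut}) includes $r_2+r_3\ge3$, $r_2+r_4\ge3$ and $r_3+r_4\ge4$, which force a total of at least $5$.

\section{Secure Caching Capacity}\label{sec:capacity}
Both capacities are governed by the quantity
\begin{equation}\label{eq:psi}
\Psi=\Psi(R,\cF)=\min\Big\{R,\ \sum_{j=1}^{k}\min\Big\{t-b_{(j)},\ \frac{nt-E-R}{\rho}\Big\}\Big\}.
\end{equation}

\subsection{Strong Secrecy Capacity}
\subsubsection{Upper Bound}
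We first bound the uncertainty that one repair leaves about the individual nodes.

\begin{lem}\label{lem:one}
For any repair $Y$ of a pattern $J$ and any set $D$ of $k$ nodes,
\[
\sum_{i\notin D}H(P_i\mid Y)\le nt-|J|-R .
\]
\end{lem}
\begin{IEEEproof}
Write $P_D=(P_i)_{i\in D}$ and $Y^{\nu-1}=(Y_1,\dots,Y_{\nu-1})$. The new contents of the nodes in $D$ are functions of $(P_D,Y)$, and they determine $Z$. Therefore
\[
H(Z\mid P_D)=I(Z;Y\mid P_D)=\sum_\nu I(Z;Y_\nu\mid P_D,Y^{\nu-1}).
\]
Suppose that node $i$ sends $Y_\nu$. Given $(P_i,Y^{\nu-1})$, this message is independent of $(Z,P_D)$. Hence the $\nu$th term is at most
\[
H(Y_\nu\mid P_D,Y^{\nu-1})-H(Y_\nu\mid P_i,Y^{\nu-1}).
\]
This is at most $0$ if $i\in D$, and at most $I(P_i;Y_\nu\mid Y^{\nu-1})$ otherwise. Grouping the terms by sender and using the chain rule gives
\[
R-\sum_{i\in D}H(P_i)\le H(Z\mid P_D)\le\sum_{i\notin D}I(P_i;Y).
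\]
Thus $\sum_{i\notin D}H(P_i\mid Y)\le\sum_{i=1}^nH(P_i)-R$. Finally, $H(P_i)\le t-e_i$.
\end{IEEEproof}

In particular, a scheme can exist only if
\begin{equation}\label{eq:feasible}
R\le\min\{M,\ nt-E\}.
\end{equation}

\begin{lem}\label{lem:upper}
In any scheme for $(R,\cF)$, let each pattern of $\cF$ occur once. Then $H(Z\mid\mathbf Y)\le\Psi$.
\end{lem}
\begin{IEEEproof}
Let $X_i^*$ be the final content of node $i$, and put $u_i=H(X_i^*\mid\mathbf Y)$. Consider any one of the repairs, with surviving packets $P_i$ and messages $Y$. Given $\mathbf Y$, every later content of node $i$ is a function of $P_i$. Hence $u_i\le H(P_i\mid Y)$.

Choosing a repair in which node $i$ has lost $b_i$ packets gives $u_i\le t-b_i$. Choosing one with $|J|=E$ and applying Lemma~\ref{lem:one} shows that any $\rho$ of the $u_i$ sum to at most $nt-E-R$.

Relabel the nodes so that $u_1\le\dots\le u_n$, and let $j\le k$. At least $j$ nodes satisfy $u_i\le t-b_{(j)}$, so $u_j\le t-b_{(j)}$. Moreover, $u_j$ is at most the average of $u_{k+1},\dots,u_n$, so $u_j\le(nt-E-R)/\rho$. Since $X_1^*,\dots,X_k^*$ determine $Z$, we have $H(Z\mid\mathbf Y)\le u_1+\dots+u_k$. Also $H(Z\mid\mathbf Y)\le R$.
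\end{IEEEproof}

\subsubsection{Achievable Bound}
Assume (\ref{eq:feasible}), and define
\begin{equation}\label{eq:levels}
\delta=M-R,\qquad \lambda=\max\Big\{b_{(k+1)},\frac{E-\delta}{\rho}\Big\},\qquad w_i=\max\{b_i,\lambda\}.
\end{equation}
Since $t-(E-\delta)/\rho=(nt-E-R)/\rho\ge0$, we have $0\le\lambda\le w_i\le t$. Also $E\le\rho\lambda+\delta$. The $\rho$ smallest $w_i$ equal $\lambda$, and $w_{(j)}=\max\{b_{(j)},(E-\delta)/\rho\}$ for $j\le k$. Therefore $\Psi=\min\{R,\,M-\sum_{j\le k}w_{(j)}\}$, or equivalently
\begin{equation}\label{eq:leak}
R-\Psi=\Big(\sum_{i=1}^n w_i-\rho\lambda-\delta\Big)^+ .
\end{equation}

We now define the windows described in the introduction.

\begin{mydef}[Window]
Let $\cC\subseteq(\F^{t\ell})^n$ be a linear code, where node $i$ stores the block $x_i$ of a codeword $x$. A window of widths $w_1,\dots,w_n$ for a set of patterns consists of $w_i\ell\times t\ell$ matrices $\Pi_i$ and a matrix $G=[G_1\ \cdots\ G_n]$, where $G_i$ has $w_i\ell$ columns, such that:
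\begin{itemize}
\item[(W1)] $\sum_iG_i\Pi_ix_i=0$ for all $x\in\cC$;
\item[(W2)] for each of the patterns, the columns of $[G_1\Pi_1\ \cdots\ G_n\Pi_n]$ at the erased symbols are linearly independent.
\end{itemize}
We write $\Pi x=(\Pi_1x_1,\dots,\Pi_nx_n)$ and $\cC_0=\{x\in\cC:\Pi x=0\}$.
\end{mydef}

By (W1), $\Pi$ maps $\cC$ into $\ker G$. Hence
\begin{equation}\label{eq:kernel}
\dim\cC_0\ge\dim\cC-\dim\ker G.
\end{equation}

\begin{lem}\label{lem:window}
A window has the following properties.
\begin{itemize}
\item[(a)] Each of its patterns has an exact, noninteractive repair in which node $i$ sends $(w_i-e_i)\ell$ linear functions of $\Pi_ix_i$. It suffices to send at most $\dim\ker G$ of all these symbols.
\item[(b)] Let $T:\cC\to\F^{R\ell}$ be a linear bijection, and store a uniform payload $Z$ as $x=T^{-1}Z$. Suppose that $T\cC_0$ projects onto $\F^U$ for a set $U$ of coordinates. Then $Z_U$ is independent of the messages of any sequence of these repairs.
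\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) Let $K_i\subseteq\F^{t\ell}$ be the space of vectors supported on the erased symbols of node $i$. By (W2), $\Pi_i$ is injective on $K_i$. Choose a matrix $L_i$ with $(w_i-e_i)\ell$ rows and kernel $\Pi_iK_i$. The vector $L_i\Pi_ix_i$ does not depend on the erased symbols, so node $i$ can broadcast it.

A receiver picks, for every $i$, some $y_i$ with $L_iy_i=L_i\Pi_ix_i$. Then $\Pi_ix_i=y_i+\Pi_iv_i$ for some $v_i\in K_i$, and (W1) gives
\[
\sum_iG_i\Pi_iv_i=-\sum_iG_iy_i .
\]
By (W2), this equation determines all the $v_i$. Every node therefore learns $\Pi x$. Node $i$ subtracts the contribution of its surviving symbols from $\Pi_ix_i$, and then inverts $\Pi_i$ on $K_i$.

The broadcast symbols are linear functionals of $\Pi x\in\ker G$. A maximal subfamily that is independent on $\ker G$ determines the rest.

(b) Exact repair restores $x$, so all messages of all repairs are functions of the single vector $\Pi x$. Given $\Pi x$, the codeword is uniform on a coset of $\cC_0$. Hence $Z_U$ is uniform for every value of $\Pi x$.
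\end{IEEEproof}

We need the fact that linearized Reed--Solomon codes have maximum sum-rank distance, in the following form.

\begin{lem}[{from \cite[Thm.~4]{MP}; see \cite[Prop.~1 and Cor.~2]{MPK}}]\label{lem:lrs}
Let $q>n$ be a prime power, let $\F$ be a finite extension of $GF(q)$, and let $\gamma$ be a primitive element of $\F$. For $i\in[n]$, define the $GF(q)$-linear map $\mathbf g_i:\F\to\F^N$ by
\[
\mathbf g_i(\beta)=\big(\beta^{q^j}\gamma^{(i-1)(q^j-1)/(q-1)}\big)_{0\le j<N}.
\]
Suppose that each $\mathcal B_i\subset\F$ is linearly independent over $GF(q)$, and that $\sum_i|\mathcal B_i|\le N$. Then the vectors $\mathbf g_i(\beta)$, for $i\in[n]$ and $\beta\in\mathcal B_i$, are linearly independent over $\F$.
\end{lem}

\begin{lem}\label{lem:code}
Assume (\ref{eq:feasible}). Let $\ell=\rho$, or $\ell=1$ if $\lambda$ is an integer. Let $q>nt\ell$ be a prime power and $\F=GF(q^{t\ell})$. There is a linear scheme for $(R,\cF)$ with exact repair in which every set of $\Psi\ell$ symbols of the uniform payload is independent of $\mathbf Y$. Each repair broadcasts at most $R-\Psi$ packets.
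\end{lem}
\begin{IEEEproof}
The numbers $\lambda\ell$, $w_i\ell$ and $\Psi\ell$ are integers. We use Lemma~\ref{lem:lrs} with $N=(\rho\lambda+\delta)\ell$.

\emph{The code.} Let $\omega_0,\dots,\omega_{t\ell-1}$ be a basis of $\F$ over $GF(q)$. Choose distinct $\alpha_1,\dots,\alpha_n\in GF(q)$ and distinct $\xi_0,\dots,\xi_{t\ell-1}\in GF(q)$. For $0\le u<t\ell$ put
\[
c_i(u)=\sum_{v=0}^{t\ell-1}\xi_v^{\,u}\,x_i(v).
\]
This Vandermonde transformation $x_i\mapsto c_i$ is invertible. Impose the checks
\begin{align}
\sum_{i=1}^n\ \sum_{0\le u<w_i\ell}c_i(u)\,\mathbf g_i(\omega_u)&=0,\label{eq:check1}\\
\sum_{i=1}^n\alpha_i^{\,j}\,c_i(u)&=0\qquad(0\le j<\rho,\ \ \lambda\ell\le u<t\ell).\label{eq:check2}
\end{align}
These are $N+\rho(t-\lambda)\ell=(nt-R)\ell$ scalar equations in $nt\ell$ unknowns. Let $\cC$ be any $R\ell$-dimensional space of solutions.

\emph{Reconstruction.} Suppose that a codeword vanishes on $k$ nodes. For each $u\ge\lambda\ell$, (\ref{eq:check2}) is a nonsingular Vandermonde system in the symbols of the other $\rho$ nodes. So $c_i(u)=0$ for these $u$. Now (\ref{eq:check1}) involves only $\rho\lambda\ell\le N$ of the vectors $\mathbf g_i(\omega_u)$. They are independent by Lemma~\ref{lem:lrs}, so the codeword is zero. Thus any $k$ nodes determine the codeword.

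\emph{The window.} Let $\Pi_ix_i=(c_i(u))_{u<w_i\ell}$, and let $G_i$ have the columns $\mathbf g_i(\omega_u)$ for $u<w_i\ell$. Then (W1) is (\ref{eq:check1}). Column $v$ of $G_i\Pi_i$ equals $\mathbf g_i(\beta_{i,v})$, where
\[
\beta_{i,v}=\sum_{u<w_i\ell}\xi_v^{\,u}\,\omega_u .
\]
For fixed $i$, any $w_i\ell$ of the $\beta_{i,v}$ are independent over $GF(q)$, because their coordinates form a Vandermonde matrix. A pattern in $\cF$ erases at most $b_i\ell\le w_i\ell$ symbols of node $i$, and at most $E\ell\le N$ symbols in total. Lemma~\ref{lem:lrs} therefore gives (W2).

The same lemma shows that $G$ has rank $\min\{N,\sum_iw_i\ell\}$. By (\ref{eq:leak}), $\dim\ker G=(R-\Psi)\ell$. Lemma~\ref{lem:window}(a) now gives the repairs and their cost.

\emph{Precoding.} By (\ref{eq:kernel}), $\dim\cC_0\ge\Psi\ell$. Choose a linear bijection $T:\cC\to\F^{R\ell}$ such that $T\cC_0$ contains a Reed--Solomon code of length $R\ell$ and dimension $\Psi\ell$. This code exists since $R\ell<q$, and it projects onto any $\Psi\ell$ coordinates. Lemma~\ref{lem:window}(b) completes the proof.
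\end{IEEEproof}

The two bounds meet.

\begin{thm}\label{thm:strong}
Let $\cF$ be a class known at placement, and let $R$ be a positive integer. A scheme for $(R,\cF)$ exists if and only if $R\le\min\{kt,nt-E\}$. In that case
\[
C_{ss}(R,\cF)=\min\Big\{R,\ \sum_{j=1}^{k}\min\Big\{t-b_{(j)},\ \frac{nt-E-R}{n-k}\Big\}\Big\}.
\]
The capacity is attained by a linear scheme with exact, noninteractive repair and at most $n-k$ symbols per packet. In particular, if $E\le(n-k)t$, then
\begin{equation}\label{eq:mds}
C_{ss}(M,\cF)=M-\sum_{j=1}^k\max\Big\{b_{(j)},\frac{E}{n-k}\Big\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Condition (\ref{eq:feasible}) was shown to be necessary. In a strongly secure scheme, Lemma~\ref{lem:upper} gives $H(S)=H(S\mid\mathbf Y)\le H(Z\mid\mathbf Y)\le\Psi$. For achievability, let $S$ be any $\Psi\ell$ payload symbols in Lemma~\ref{lem:code}.
\end{IEEEproof}

\begin{rem}[One pattern]\label{rem:field}
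For $\cF=\{J\}$, (\ref{eq:mds}) equals $M-\Gamma_{\min}(J)$. For such a class the extension field is unnecessary, and we may take $\F=GF(q)$ with $q>nt\ell$. In the proof of Lemma~\ref{lem:code}, let $c_i$ be $x_i$ reordered so that the erased symbols come first. Replace the vectors $\mathbf g_i(\omega_u)$ by the columns of an $N$-row Vandermonde matrix with distinct evaluation points. Any $N$ or fewer columns of $G$ are then independent, and the columns in (W2) are distinct columns of $G$. The rest of the proof is unchanged.
\end{rem}

\begin{rem}[Examples]
Let $n=2k$, $t=k\ge2$ and $R=M$, and let $\cF$ contain all patterns with at most one loss per node. Then $\lambda=2$ and $C_{ss}=k(k-2)$. The secret size reached in~\cite{GXSS} for one specially arranged repair is thus available for arbitrary erasure positions and arbitrarily many repairs.

The payload size also matters. For the pattern $(3,1,0,0)$ of Section~\ref{sec:model}, the capacity is $1$ when $R=M=6$, and it is $2$ when $R=4$.
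\end{rem}

\subsection{Weak Secrecy Capacity}
The same lemmas settle the case in which the payload contains no keys.

\begin{thm}\label{thm:weak}
Let $\cF$ be known at placement, assume (\ref{eq:feasible}), and let $1\le\mu\le R$ be an integer. A $\mu$-weakly secure scheme for $(R,\cF)$ exists if and only if $\mu\le\Psi(R,\cF)$. When one exists, it can be chosen with exact repair.
\end{thm}
\begin{IEEEproof}
If $\mu$ uniform packets of $Z$ are independent of $\mathbf Y$, then $\mu\le H(Z\mid\mathbf Y)\le\Psi$ by Lemma~\ref{lem:upper}. Conversely, if $\mu\le\Psi$, then $\mu$ packets contain at most $\Psi\ell$ symbols, and Lemma~\ref{lem:code} applies.
\end{IEEEproof}

\section{Universal Secure Caching Codes for Exact Repair}\label{sec:universal}
The code of Lemma~\ref{lem:code} depends on which nodes may suffer heavy losses. We now remove this dependence for $R=M$, by finding one MDS code that has all the required windows at once.

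A \emph{level vector} $(\lambda;w_1,\dots,w_n)$ has $\rho\lambda\in\{1,\dots,\rho t\}$, and each $w_i$ is either $\lambda$ or an integer in $(\lambda,t]$. It \emph{covers} a pattern $J$ if $e_i\le w_i$ for all $i$ and $|J|\le\rho\lambda$. For a class with $0<E\le\rho t$, (\ref{eq:levels}) with $\delta=0$ is a level vector that covers every pattern in the class.

\subsection{Caching System Construction}
Put
\[
s=\rho\cdot\operatorname{lcm}(1,\dots,t),\qquad \ell=\rho s^n,\qquad \Omega=\{0,\dots,\rho t-1\}\times\{0,\dots,s-1\}^n .
\]
Then $|\Omega|=t\ell$. We write the points of $\Omega$ as $a=(a_0,a_1,\dots,a_n)$. For $i\in[n]$, an \emph{$i$-line} is a set of $s$ points obtained by varying $a_i$ and fixing the other coordinates.

Let $Q_i$ be a $t\ell\times t\ell$ matrix with rows indexed by $\Omega$. Let $A_i$ be a matrix with rows indexed by $[\rho]\times\Omega$ and columns indexed by $\Omega$. Its entry in row $(j,a)$ and column $a'$ is zero unless $a$ and $a'$ lie on the same $i$-line. The remaining entries of the $A_i$, and all entries of the $Q_i$, are independent variables whose values will be fixed in Lemma~\ref{lem:generic}. The code is
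\begin{equation}\label{eq:universal}
\cC=\Big\{x:\ \sum_{i=1}^nA_iQ_ix_i=0\Big\}.
\end{equation}

\subsection{Choice of the Repair Checks}
A window will use the rows $[\rho]\times B$ of (\ref{eq:universal}), for a set $B$ that is evenly spread in every direction.

\begin{lem}\label{lem:set}
For every level vector there is a set $B\subseteq\Omega$ with $|B|=\lambda\ell$ such that, for each $i\in[n]$, every $i$-line contains either no point of $B$ or exactly $s\lambda/w_i$ points of $B$.
\end{lem}
\begin{IEEEproof}
By symmetry, assume that $w_1\ge\dots\ge w_h>\lambda$ and that $w_i=\lambda$ for $i>h$, where $0\le h\le n$. Put $m_0=\rho t$, $m_i=\rho w_i$ for $1\le i\le h$, and $m_{h+1}=\rho\lambda$. These positive integers are nonincreasing, and $m_i$ divides $s$ for $1\le i\le h$. For $a\in\Omega$ define
\[
y_0=a_0,\qquad y_i=(y_{i-1}+a_i)\bmod m_i\quad(1\le i\le h).
\]
Say that $a$ passes test $i$ if $y_i<m_{i+1}$. Let $B$ be the set of points that pass tests $0,\dots,h$.

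We claim that, for fixed $a_{i+1},\dots,a_h$, exactly $m_{h+1}$ of the values $y_i\in\{0,\dots,m_i-1\}$ pass tests $i,\dots,h$. This is clear for $i=h$. For $i<h$, the values passing test $i$ are $0,\dots,m_{i+1}-1$. The recursion maps them bijectively onto the possible values of $y_{i+1}$. The claim follows by downward induction.

The case $i=0$ gives $|B|=m_{h+1}s^n=\lambda\ell$. On an $i$-line with $1\le i\le h$, the values $y_0,\dots,y_{i-1}$ are constant, and $y_i$ takes each value $s/m_i$ times. If one of the tests $0,\dots,i-1$ fails, the line misses $B$. Otherwise it contains $sm_{h+1}/m_i=s\lambda/w_i$ points of $B$. For $i>h$, membership in $B$ does not depend on $a_i$, and $s\lambda/w_i=s$.
\end{IEEEproof}

Let $W_i$ be the union of the $i$-lines that meet $B$. Lemma~\ref{lem:set} gives $|W_i|=|B|w_i/\lambda=w_i\ell$. Let $\Pi_i$ consist of the rows of $Q_i$ indexed by $W_i$. Let $G_i$ be the submatrix of $A_i$ with rows $[\rho]\times B$ and columns $W_i$. These rows of $A_i$ vanish outside $W_i$, so (W1) holds for all values of the variables.

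\subsection{Secure Partial Repair for All Classes}

\begin{lem}\label{lem:generic}
If $|\F|$ is large enough in terms of $(n,k,t)$, the variables can be chosen so that the following hold.
\begin{itemize}
\item[(a)] The code $\cC$ has dimension $M\ell$, and any $k$ nodes determine the codeword.
\item[(b)] For every level vector, $(\Pi,G)$ is a window for all the patterns it covers, and $\dim\ker G=(\sum_iw_i-\rho\lambda)\ell$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
We express the requirements as the nonvanishing of finitely many nonzero polynomials in the variables.

First take $\det Q_i$ for each $i$, and $\det[A_{i_1}\ \cdots\ A_{i_\rho}]$ for all $i_1<\dots<i_\rho$. The latter matrix becomes the identity if we put $1$ in row $(j,a)$ and column $a$ of $A_{i_j}$, for all $j$ and $a$, and $0$ elsewhere. So these polynomials are nonzero. Wherever they do not vanish, (a) holds and $[A_1\ \cdots\ A_n]$ has full row rank. The matrix $G$ is obtained by selecting $\rho\lambda\ell$ of its rows and deleting zero columns. Hence $G$ has rank $\rho\lambda\ell$, which gives the stated dimension of $\ker G$.

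It remains to obtain (W2). Fix a level vector and a pattern $J$ that it covers. Build a flow network with the following edges:
\begin{itemize}
\item from the source to each $i\in[n]$, with capacity $e_i\ell$;
\item from $i$ to a symbol vertex $(i,a')$ for each $a'\in W_i$, with capacity $1$;
\item from $(i,a')$ to each check vertex $(j,a)\in[\rho]\times B$ such that $a$ and $a'$ lie on the same $i$-line, with capacity $1$;
\item from each check vertex to the sink, with capacity $1$.
\end{itemize}
Send flow $e_i/(\rho s\lambda)$ along every edge from a symbol vertex of node $i$ to a check vertex. By Lemma~\ref{lem:set}, such a symbol vertex has $\rho s\lambda/w_i$ outgoing edges, so it carries $e_i/w_i\le1$. There are $w_i\ell$ of these vertices, so node $i$ carries exactly $e_i\ell$. A check vertex has $s$ incoming edges from each node, so it carries $|J|/(\rho\lambda)\le1$. This flow is feasible and saturates every edge leaving the source.

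The capacities are integers, so some integral flow also saturates these edges. It selects a set $W_i'\subseteq W_i$ of $e_i\ell$ symbols at each node, and matches all the selected symbols to distinct checks. Set the entries of the $A_i$ to $1$ on the matched pairs and to $0$ elsewhere. Let $Q_i$ be a permutation matrix that sends the erased coordinates of node $i$ onto $W_i'$. The columns in (W2) then become distinct unit vectors. Hence one of their $|J|\ell\times|J|\ell$ minors is a nonzero polynomial, over every field. Add this minor to our list.

The number and the degrees of the listed polynomials are bounded in terms of $(n,k,t)$. If $|\F|$ exceeds the degree of their product, there is a point at which none of them vanishes.
\end{IEEEproof}

\begin{thm}\label{thm:universal}
For every $(n,k,t)$ and every sufficiently large finite field, there is one linear MDS placement of a uniform payload of $M$ packets, with $\ell=\rho\,(\rho\operatorname{lcm}(1,\dots,t))^n$, that has the following property. For every class $\cF$ with $E\le\rho t$ there are exact, noninteractive repairs, depending only on $\cF$ and the current pattern, such that:
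\begin{itemize}
\item every set of $C_{ss}(M,\cF)\,\ell$ payload symbols is independent of the messages of any sequence of these repairs;
\item each repair broadcasts at most $M-C_{ss}(M,\cF)$ packets.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Take the code of Lemma~\ref{lem:generic}. If $E=0$, nothing is broadcast. Otherwise use the window of the level vector (\ref{eq:levels}), and write $\Psi=\Psi(M,\cF)$. By (\ref{eq:leak}), $\dim\ker G=(M-\Psi)\ell$. Lemma~\ref{lem:window}(a) gives the repairs and their cost, and (\ref{eq:kernel}) gives $\dim\cC_0\ge\Psi\ell$.

We need one precoder $T:\cC\to\F^{M\ell}$ for all classes. Fix a basis of $\cC$ and regard the entries of $T$ as variables. For each class, fix $\Psi\ell$ independent vectors of its space $\cC_0$. For each set $U$ of $\Psi\ell$ coordinates, form the determinant of their images under $T$, restricted to $U$. This polynomial is nonzero, since a linear map can take arbitrary values on independent vectors. The number and the degrees of these polynomials are bounded in terms of $(n,k,t)$. Over a large field we can therefore choose $T$ so that all of them, and $\det T$, are nonzero. Lemma~\ref{lem:window}(b) now applies to every class and every $U$.
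\end{IEEEproof}

The first corollary returns to the eavesdropper of~\cite{GXSS}, who hears a single repair. The pattern is no longer known in advance.

\begin{col}\label{col:single}
Let $R=M$. Suppose that at placement the pattern is only known to lie in a class $\cF$ with $E\le\rho t$, and that the eavesdropper hears one repair. The largest size of a strongly secure file is
\[
M-\max_{J\in\cF}\Gamma_{\min}(J),
\]
and it is attained with exact repair.
\end{col}
\begin{IEEEproof}
For the upper bound, apply Lemma~\ref{lem:upper} to each class $\{J\}$. This uses only one repair. For achievability, put the file in any fixed set of payload symbols of the stated size in Theorem~\ref{thm:universal}. When $J$ occurs, use the repair for the class $\{J\}$.
\end{IEEEproof}

For example, let $\cF$ consist of all patterns with one lost packet. The capacity is $M-(n-1)/(n-k)$ if one repair is overheard, and $M-k$ if all repairs are overheard.

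The same code also allows the transmissions to be divided among the nodes in any admissible way.

\begin{col}\label{col:region}
Let $J$ be a pattern, and let the integers $0\le r_i\le t-e_i$ satisfy (\ref{eq:cut}). The code of Theorem~\ref{thm:universal} repairs $J$ exactly, with node $i$ sending at most $r_i$ packets.
\end{col}
\begin{IEEEproof}
Assume $|J|>0$. Put $v_i=r_i+e_i\le t$, $\lambda=v_{(k+1)}$ and $w_i=\max\{v_i,\lambda\}$. By (\ref{eq:cut}), $\sum_{j>k}v_{(j)}\ge|J|$. Hence $\lambda\ge1$, and $(\lambda;w)$ is a level vector. Enlarge $J_i$ to a set $J_i'$ of $w_i-r_i$ packets. Then
\[
|J'|=|J|+\sum_{j>k}(\lambda-v_{(j)})\le\rho\lambda ,
\]
so $J'$ is covered. Repair $J'$ by Lemma~\ref{lem:window}(a). Node $i$ sends $w_i-|J_i'|=r_i$ packets.
\end{IEEEproof}

Some exponential growth in Theorem~\ref{thm:universal} is unavoidable. Its code repairs any completely erased node with $(n-1)t/\rho$ packets, so it is a linear minimum storage regenerating code. For $\rho\ge2$, such codes need $\exp(\Omega(k/\rho))$ symbols per node~\cite{AG}. We do not claim that our value of $\ell$ is the smallest possible.

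\section{Conclusion}\label{sec:conclusion}
We found the strong secrecy capacity and the best level of weak security for partial repair, for any known class of erasure patterns and an eavesdropper who hears all repairs. When packets can be split, explicit linear codes with exact repair are optimal, even among interactive and functional schemes. For MDS storage, one placement is optimal for all feasible classes, and it also gives the capacity when one repair of an unknown pattern is overheard. We have not determined the latter capacity for $R<M$, or the capacity for a general fixed number of overheard repairs. An explicit universal code with fewer symbols per packet would also be of interest.

\end{document}
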